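# Bounded turning and the rank-one phenomenon in non-homogeneous networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Le and Jegelka studied ReLU networks that end in linear layers. Assuming that no weight changes sign, they bounded the limiting stable rank of those layers under gradient flow by a constant that grows by a factor $8$ with each residual block. We remove the sign assumption and lower the constant. For any loss, $8$ can be replaced by $2$, and training invariances alone cannot give less. For definable losses, including the logistic, exponential and squared loss, and networks whose weights are all trained, it can be replaced by $1$: diverging linear fully-connected and residual layers converge in direction to rank-one matrices. We also bound the number of scales of the parameter norm at which these layers are far from rank one, independently of the data and the initialization. The proof rests on a uniform bound on the total angle swept by the subgradient flows of a definable family of locally Lipschitz functions.

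## 1 Introduction

Gradient flow on a deep linear classifier drives every weight matrix towards rank one (Ji & Telgarsky, 2019). Le & Jegelka (2022) extended this to a nonlinear network followed by a *tail* of linear convolutional, residual and fully-connected layers. Their Theorem 2 states that, as long as no weight changes sign, the $j$-th layer of the tail satisfies

$$\frac{\|W^{[j]}(t)\|_F^2}{8^{N_r(j)}V_c(j)}-\|W^{[j]}(t)\|_2^2\le D. \tag{1}$$

Here $D$ is fixed at initialization, $N_r(j)$ counts the residual blocks after layer $j$, and $V_c(j)=1$ unless the layer is convolutional. Thus (1) gives rank one only when no residual block follows the layer. Its authors read the factor $8^{N_r(j)}V_c(j)$ as a measure of *reduced alignment*.

We show that, for the usual losses and when all weights are trained, residual blocks do not reduce alignment in the limit. The reason is different from the invariances behind (1). The *velocity* of a fully-connected or residual layer of the tail always has rank at most one. If the trajectory cannot keep turning, then its position must be nearly parallel to its velocity on most scales, and so it inherits this rank. The difficulty is to bound the turning when the risk is neither smooth nor homogeneous.

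Our contributions are the following.

- We bound the total turning of Clarke subgradient flows by one constant, valid for a whole definable family of functions and all initial points (Lemma 1). In particular, every unbounded training trajectory of a definable network converges in direction, with no smoothness, homogeneity or separability assumption.
- For every network covered by (1), we replace $8$ by $2$, drop the sign assumption, and bound all singular values beyond an explicit index (Theorem 1). The base $2$ is the best that invariances can give (Proposition 1).
- For definable losses and fully trained networks, we replace $8^{-N_r(j)}$ by $1-\varepsilon$ for fully-connected and residual layers, outside $O(\varepsilon^{-1/2})$ dyadic scales of the parameter norm. In the limit these layers have rank one and are aligned (Theorem 2).

### 1.1 Related works

**Invariances and rank.** Balancedness goes back to Arora et al. (2018) and Du et al. (2018). Deriving it from symmetry, as we do, is standard (Głuch & Urbanke, 2021), and Marcotte et al. (2023; 2025) classify such laws. Timor et al. (2023) show that gradient flow need not minimize the rank of nonlinear layers. Zangrando et al. (2024) transfer the low rank of gradients to the weights at stationary points of a regularized risk. We make a similar transfer along unregularized trajectories.

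**Directional convergence.** For homogeneous networks that separate the data, Ji & Telgarsky (2020) prove directional convergence and alignment, building on Lyu & Li (2020). Cai et al. (2025) prove directional convergence for near-homogeneous networks under the exponential loss and a strong separability condition.

**The gradient conjecture.** Finite turning was proved near a critical point by Kurdyka et al. (2000) for analytic functions, and by Kurdyka & Parusiński (2006) in polynomially bounded o-minimal structures. Grandjean (2007) proved it at infinity for $C^2$ semialgebraic functions. The closest work is by Do, Jentzen & Kuckuck. They prove finite turning (2026a) and non-oscillation (2026b) for $C^1$ functions in any o-minimal structure, and deduce directional convergence for $C^1$ networks. Their second paper also reports a manuscript (its reference [21]) on Clarke flows in polynomially bounded structures. The risk of a ReLU network under the logistic or exponential loss falls in neither class.

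## 2 Preliminaries and notation

We write $[k]=\{1,\dots,k\}$, and $[A;B]$ for $A$ stacked above $B$. The squared Frobenius distance from $W$ to the matrices of rank at most $q$ is
$$\mathcal E_q(W)=\sum_{i>q}\sigma_i(W)^2 .$$
Note that $\|W\|_F^2\le q\|W\|_2^2+\mathcal E_q(W)$. The supremum of the empty set is $0$.

**Gradient flow and definability.** A *gradient flow* of a locally Lipschitz $\mathcal R:\mathbb R^m\to\mathbb R$ is a locally absolutely continuous curve $w:[0,\infty)\to\mathbb R^m$ with $\dot w\in-\partial\mathcal R(w)$ almost everywhere. Here $\partial$ is the Clarke subdifferential. We do not assume uniqueness. We write $\hat w=w/\|w\|$.

"Definable" refers to a fixed o-minimal structure on the real field (van den Dries, 1998). One such structure contains $\exp$ and all semialgebraic functions (Wilkie, 1996). A family $(\mathcal R_a)$ is definable if $(a,w)\mapsto\mathcal R_a(w)$ is.

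**Networks.** We consider
$$\nu(x;w)=\langle\beta(\omega),\eta(x;\theta)\rangle,\qquad w=(\theta,\omega).$$
The front $\eta$ is any map that is locally Lipschitz in $\theta$. The vector $\beta(\omega)$ represents the linear, bias-free tail of Le & Jegelka. It consists of $K\ge0$ convolutional layers, then $M\ge0$ fully-connected layers or residual blocks (their ResNetFree), and then a row vector. Put $J=K+M$, and regard the row vector as fully-connected layer $J+1$. All weights of the tail are trained. We arrange each layer as a matrix in two ways.

| Layer $j$ | Map | $W^{[j]}$ | $\widetilde W^{[j]}$ |
|---|---|---|---|
| fully-connected | $x\mapsto Wx$ | $W$ | $W$ |
| residual | $x\mapsto(UY+Z)x$ | $[U\ \ Z]$ | $[Y;Z]$ |
| convolutional | patch $(x_i)_{i\le b_j}\mapsto\sum_iT_ix_i$ | $[T_1\cdots T_{b_j}]$ | $[T_1;\dots;T_{b_j}]$ |

Convolutional layer $j$ has $a_j$ input channels, kernel size $b_j$ and $s_j$ output positions. If $K\ge1$, we further cut $\widetilde W^{[K+1]}$ into $s_K$ column blocks, one per position, and stack them. The columns of $\widetilde W^{[j+1]}$ then always correspond to the rows of $W^{[j]}$. Set
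$$V(j)=s_K\prod_{j<k\le K}\min(a_k,b_k)\quad(j\le K),\qquad V(j)=1\quad(j>K).$$
Then $V(j)\le V_c(j)$, since $V_c$ has the larger dimension of the first non-convolutional layer in place of $s_K$.

Given data $(x_i,y_i)_{i\in[n]}$ with $y_i=\pm1$ and a locally Lipschitz loss $\ell$, the risk has the form
$$\mathcal R(w)=\frac1n\sum_{i=1}^n\ell(y_i\nu(x_i;w))=\Phi(\theta,\beta(\omega)),\qquad\Phi\text{ locally Lipschitz}. \tag{2}$$

## 3 Structural lemma: bounded turning of gradient flow

The two lemmas of this section are proved in Appendices A and B.

**Lemma 1 (Bounded turning).** *Let $(\mathcal R_a)$ be a definable family of locally Lipschitz functions on $\mathbb R^m$. There is a constant $C$ such that every gradient flow of every $\mathcal R_a$ satisfies*
$$\text{(i)}\ \int_{\{\|w(t)\|\le\rho\}}\|\dot w\|\,dt\le C\rho\ \text{ for all }\rho>0,\qquad\text{(ii)}\ \int_{\{w(t)\ne0\}}\Big\|\frac{d\hat w}{dt}\Big\|\,dt\le C.$$
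*Hence either $w(t)$ converges, or $\|w(t)\|\to\infty$ and $\hat w(t)$ converges.*

**Lemma 2 (Position follows velocity).** *In the setting of Lemma 1, let $\mathcal K\subseteq\mathbb R^m$ be closed under multiplication by real scalars and contain $\dot w(t)$ for almost every $t$. Then*
$$\sum_{k\in\mathbb Z}\sup\big\{\operatorname{dist}(\hat w(t),\mathcal K):2^k\le\|w(t)\|<2^{k+1}\big\}\le3+6C .$$

**Comparison to earlier length bounds.** Part (i) is a known type of estimate (Kurdyka, 1998; D'Acunto & Kurdyka, 2021). For a $C^1$ function, Do et al. (2026a, Theorem 1.1) prove that the integral in (ii) is finite on each trajectory. Their Theorem 1.4 makes the bound uniform within a small ball for a fixed function. Part (ii) allows nonsmooth functions, and its constant is global and common to the family. We need nonsmoothness for ReLUs, and uniformity for a constant independent of the data.

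**Proof sketch.** We desingularize the risk on each sphere $\|w\|=r$, which gives a bounded function of the risk and the radius. After a truncation, this function pays for the turning up to an integrable radial error. The same plan appears in Do et al. (2026a). We carry it out separately on each cell of the (risk, radius) plane, and use the monotonicity of the risk to sum over repeated visits to a cell. The risk is only differentiated along curves, where the nonsmooth chain rule is exact. Every constant comes from counting cells and monotone pieces, and these counts are bounded in definable families.

## 4 Training invariances without stable signs

This section does not use definability. Call a set of parameters a *cut* if multiplying them by any $s>0$ multiplies $\nu$ by $s$. The entries of each $W^{[j]}$ form a cut.

**Lemma 3 (Invariances).** *Along every gradient flow of (2), the following are constant:*

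1. *$W^{[j]}W^{[j]\top}-\widetilde W^{[j+1]\top}\widetilde W^{[j+1]}$ for $j\in[J]$, and $YY^\top-U^\top U$ for each residual block of the tail;*
2. *$\|w_F\|^2-\|w_{F'}\|^2$ for any two cuts $F,F'$.*

Let $\Delta$ be the sum of the nuclear norms of the matrices in item 1. It is fixed at initialization.

**Theorem 1 (Low rank at all times).** *Let $d_j=2^{N_r(j)}V(j)$. There is a constant $C$, depending only on the architecture of the tail, such that every gradient flow of (2) satisfies*
$$\sum_{i>d_j}\sigma_i\big(W^{[j]}(t)\big)^2\le C\Delta\qquad\text{for all }t\ge0,\ j\in[J].$$
*In particular, (1) holds with $2^{N_r(j)}V(j)$ in place of $8^{N_r(j)}V_c(j)$, whether or not weights change sign.*

**Proposition 1 (Limits of invariances).** *Consider a tail made of a fully-connected layer, $N$ residual blocks and a row vector.*

1. *At width $2^N$ there are arbitrarily large weights with $\Delta=0$ for which $W^{[1]}$ has $2^N$ equal nonzero singular values.*
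2. *For $N=1$ there are a $C^\infty$ function $\Phi$ and a gradient flow of $\Phi(\theta,\beta(\omega))$ with $\|w(t)\|=O(t)$, such that $W^{[1]}(t)$ has two singular values $t/2+O(1)$ along a sequence $t\to\infty$.*

**Significance.** By item 1, no bound whose additive constant depends only on $\Delta$ can improve the base $2$. By item 2, the form (2) does not force rank one even when $\Phi$ is smooth. Proofs are in Appendix C.

## 5 Main Theorem: rank one for non-homogeneous networks

**Assumption 1 (Definability).** The loss $\ell$ and the map $(x,\theta)\mapsto\eta(x;\theta)$ are definable.

This covers the logistic, exponential, squared and hinge losses. It allows $\eta$ to contain ReLUs, sigmoids, biases, pooling, skip connections and softmax attention.

**Assumption 2 (Covering by cuts).** There are cuts $F_1,\dots,F_L$ that together contain every parameter.

This holds for feedforward networks with positively homogeneous activations whose edge weights are all trained. To see it, assign levels to the neurons so that inputs have level $0$, edges go upwards, and edges sharing a parameter in a convolution join the same two levels. Biases count as edges from a constant input. Let $F_l$ consist of the parameters on edges from a level below $l$ to a level at least $l$. Scaling $F_l$ scales every neuron of level at least $l$, so $F_l$ is a cut. Paths may have different lengths, so the network need not be homogeneous.

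Let $q_j=1$ for $j>K$ and $q_j=s_j$ for $j\le K$. Define the relative rank defect
$$\delta(w)=\frac1{\|w\|}\Big(\sum_{j\in[J]}\mathcal E_{q_j}(W^{[j]})\Big)^{1/2}.$$

**Theorem 2 (Rank-one phenomenon).** *Under Assumption 1 there is a constant $C$, depending only on the architecture, the loss and $n$, such that the following hold for every dataset and every gradient flow.*

*(a) The defect is summable over scales:*
$$\sum_{k\in\mathbb Z}\sup\big\{\delta(w(t)):2^k\le\|w(t)\|<2^{k+1}\big\}\le C.$$

*(b) Either $w(t)$ converges, or $\|w(t)\|\to\infty$ and $\hat w(t)\to\bar w$ with $\delta(\bar w)=0$.*

*Suppose that Assumption 2 also holds.*

*(c) There is a $D$ fixed at initialization such that, for every $\varepsilon\in(0,1)$,*
$$\frac{1-\varepsilon}{q_j}\|W^{[j]}(t)\|_F^2-\|W^{[j]}(t)\|_2^2\le D\qquad\text{for all }j\in[J],$$
*except when $\|w(t)\|$ lies in one of at most $C/\sqrt\varepsilon$ intervals $[2^k,2^{k+1})$.*

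*(d) If $w(t)$ is unbounded, then every $W^{[j]}(t)/\|W^{[j]}(t)\|_F$ converges. For $K<j\le J$ there are fixed unit vectors $u_j,v_j,u_j'$ with*
$$\frac{W^{[j]}(t)}{\|W^{[j]}(t)\|_F}\to u_jv_j^\top,\qquad\frac{\widetilde W^{[j+1]}(t)}{\|\widetilde W^{[j+1]}(t)\|_F}\to u_j'u_j^\top .$$
*For $j\le K$ the limit has rank at most $\min(s_j,V(j))$.*

**Corollary 1.** *Let $\eta$ be a feedforward ReLU or leaky-ReLU network whose weights are all trained, and let $\ell$ be the logistic or exponential loss. If $\mathcal R(w(t_0))<\ell(0)/n$ for some $t_0$, then $\|w(t)\|\to\infty$ and the conclusions of (d) hold.*

**Significance.** For a diverging fully-connected layer followed by $N$ residual blocks, (1) gives $\liminf\|W\|_2^2/\|W\|_F^2\ge8^{-N}$. Part (d) shows that the ratio tends to $1$, the largest possible value, and that the singular vectors converge. The factor $8^{N}$ also disappears for convolutional layers.

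Part (a) does not require divergence. A trajectory that grows from norm $2^{-k}$ to norm $1$ crosses $k$ scales, and its defect exceeds $\varepsilon$ on at most $C/\varepsilon$ of them, however large $k$ is. Proofs are in Appendix D.

## 6 Concluding remarks and future directions

Training invariances allow each residual block to double the rank. Bounded turning shows that definable gradient flows can use this freedom on only boundedly many scales.

Two limitations remain. First, the constant in Theorem 2 is not explicit and may grow quickly with the size of the network. Second, Assumption 2 can fail, for instance when $\eta$ has frozen identity skip connections. Theorem 1 and parts (a) and (b) still apply in that case. The proof of (d) also applies whenever the tail of $\bar w$ is nonzero. We do not prove rank one for a tail that diverges more slowly than $\|w\|$. A nonsmooth version of the non-oscillation theorem of Do et al. (2026b) is a natural route to that case.

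## A Proof of Lemma 1

### A.1 Tools

Every definable object below is chosen definably in $a$ and in any auxiliary parameters. The letter $C$ denotes constants independent of all these parameters and of the trajectory.

We use definable choice, the monotonicity theorem and $C^1$ cell decomposition (van den Dries, 1998, Chapters 3, 6 and 7). The last two give the following.

- Apart from finitely many points, the domain of a definable function of one variable splits into finitely many intervals on which the function is $C^1$ and monotone.
- Given finitely many definable sets and functions in the half-plane $\{(c,r):r>0\}$, there is a finite partition into cells that is compatible with the sets and on whose cells the functions are $C^1$. Each cell lies in a line $c=\text{const}$, or is a graph $\{c\in I,\ r=\rho(c)\}$, or is an open band $\{c\in I,\ \rho_-(c)<r<\rho_+(c)\}$. Here $I$ is an open interval and the boundary functions are $C^1$, with $\rho_-\equiv0$ and $\rho_+\equiv\infty$ allowed.

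In a definable family the pieces can be chosen definably and their number is bounded. This follows by decomposing with the parameters as first coordinates. In particular, a uniformly bounded definable family of maps $g$ of one variable satisfies
$$\int\|g'\|_1\le C. \tag{3}$$

**Lemma 4 (Envelopes).** *Let $X$ be a definable set. Let $\pi:X\to\mathbb R$, $\varphi:X\to[0,\infty)$ and $g:X\to\mathbb R^k$ be definable, with $g$ uniformly bounded. Suppose every definable curve $\gamma$ in $X$ with $\pi(\gamma(s))=s$ satisfies $\varphi\circ\gamma\le\|(g\circ\gamma)'\|_1$ almost everywhere. Then the envelope $\varphi^*(s)=\sup\{\varphi(x):\pi(x)=s\}$ satisfies $\int\varphi^*\le C$.*

*Proof.* For $B>0$, definable choice gives a section $\gamma_B$ over $\pi(X)$ with $\varphi\circ\gamma_B\ge\frac12\min(\varphi^*,B)$, definably in $B$. By (3), $\int\min(\varphi^*,B)\le C$ independently of $B$. Let $B\to\infty$. ∎

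Put $f=-\mathcal R_a$, and let $v(w)$ be the element of least norm in $\partial f(w)$. The map $v$ is definable. We use the chain rule of Davis et al. (2020, Lemma 5.2 and Theorem 5.8). It states that, along any absolutely continuous curve $\gamma$, at almost every time $(f\circ\gamma)'=\langle\xi,\gamma'\rangle$ for all $\xi\in\partial f(\gamma)$. It also gives $\dot w=v(w)$ almost everywhere along a gradient flow.

For $w\ne0$ define
$$c=f(w),\quad r=\|w\|,\quad u=w/r,\quad\alpha=\langle v,w\rangle,\quad p=r\,\|v-\langle v,u\rangle u\|.$$
Along a definable curve, the chain rule gives $c'=\alpha r'/r+r\langle v,u'\rangle$ almost everywhere. Since $u'\perp u$,
$$|c'-\alpha r'/r|\le p\,\|u'\|. \tag{4}$$
Along the flow, almost everywhere,
$$\dot r/r=\alpha/r^2,\qquad\|\dot u\|=p/r^2,\qquad\dot c=\|v\|^2=(\alpha^2+p^2)/r^2 . \tag{5}$$

The function $c(t)=f(w(t))$ is nondecreasing and locally absolutely continuous. Hence every Borel $\psi\ge0$ satisfies
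$$\int\psi(c(t))\,\dot c(t)\,dt\le\int\psi(c)\,dc. \tag{6}$$
We also use that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree.

### A.2 The proof

**Step 1: length in a ball.** Take $X=\{\|w\|\le\rho,\ v\ne0\}$, $\pi=f$, $g=w/\rho$ and $\varphi=1/(\rho\|v\|)$. Lemma 4 applies because $1=\langle v,\gamma'\rangle\le\|v\|\|\gamma'\|$. While the flow is in $X$, we have $\|\dot w\|=\dot c/\|v\|\le\rho\,\varphi^*(c)\dot c$. So (6) proves (i). In particular,
$$\int_{\{2^k\le r\le2^{k+1}\}}\frac{\|\dot w\|}{r}\,dt\le C\qquad\text{for all }k\in\mathbb Z. \tag{7}$$

**Step 2: desingularizing on spheres.** Let $\Omega=\{(f(w),\|w\|):w\ne0\}$. On $\Omega$ define
$$\mu(c,r)=\inf\{p(w):f(w)=c,\ \|w\|=r\}.$$
Apply Lemma 4 on the sphere of radius $r$, with $\pi=f$, $g=u$ and $\varphi=1/(p+\epsilon)$. Its hypothesis follows from (4). We obtain $\int dc/(\mu+\epsilon)\le C$ over the slice of $\Omega$ at $r$, for all $\epsilon>0$. So $\{\mu=0\}$ has null slices, and hence empty interior.

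Where $\mu>0$, choose definably a point $z(c,r)$ with $f(z)=c$, $\|z\|=r$ and $p(z)\le2\mu$. For fixed $r$ and almost every $c$, (4) gives
$$1\le2\mu\,\|\partial_cz\|_1/r. \tag{8}$$
The set where (8) fails is therefore also definable with empty interior.

Choose a cell decomposition compatible with $\Omega$ and with these two exceptional sets. Arrange that, on each open cell in $\Omega$, the map $z$ is $C^1$ and each $\partial_cz_i$ has a constant sign $e_i\in\{-1,0,1\}$. Let $O$ be the union of these open cells. On $O$ put
$$\Psi=\frac2r\sum_ie_iz_i .$$
Then $\Psi$ is $C^1$, $|\Psi|\le2\sqrt m$, and $\mu\,\partial_c\Psi\ge1$ by (8). For $w$ with $(c,r)\in O$ define
$$P=p\,\partial_c\Psi\ge1,\qquad Q=r\,\partial_r\Psi+\alpha\,\partial_c\Psi .$$
By (5), along the flow over $O$,
$$\dot\Psi=P\|\dot u\|+Q\,\dot r/r. \tag{9}$$

**Step 3: the radial error.** Along a definable curve over $O$ parametrized by $r$, (4) gives $|r\Psi'-Q|\le Pr\|u'\|$. Since $P\ge1$,
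$$\varphi:=\frac{|Q|}{rP}\le|\Psi'|+\|u'\|.$$
Lemma 4 with $\pi=r$ and $g=(\Psi,u)$ yields $\int\varphi^*\,dr\le C$.

Put $\kappa_0(r)=\min\{1,r\varphi^*(r)\}$ for $r\ne1$, and $\kappa_0(1)=1$. Let $A_k$ be the supremum of $\kappa_0$ on $[2^k,2^{k+1}]$. For all but $C$ values of $k$, the function $\kappa_0$ is monotone on $[2^{k-1},2^{k+2}]$, and then
$$A_k\ln2\le\int_{2^{k-1}}^{2^{k+2}}\kappa_0(r)\,\frac{dr}r.$$
Hence $\sum_kA_k\le C$. Now set
$$\kappa(r)=\sup_{r'>0}\ \kappa_0(r')\min(r/r',\,r'/r).$$
This function is definable and positive, and $\kappa_0\le\kappa\le1$. It satisfies
$$r'/r\le\kappa(r)/\kappa(r')\le r/r'\qquad\text{for }r'\le r. \tag{10}$$
On $[2^k,2^{k+1}]$ it is at most $\sum_l2^{1-|k-l|}A_l$. Summing over $k$ and using (7) gives
$$\int\kappa(r)\,\frac{\|\dot w\|}{r}\,dt\le C. \tag{11}$$
Since $\|\dot u\|\le\|\dot w\|/r$, the times with $\kappa(r)\ge\frac12$ contribute at most $C$ to (ii). Over $O_1=O\cap\{\kappa<\frac12\}$ we have $|Q|\le\kappa P$.

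**Step 4: truncation.** On $O_1$ let $\lambda=1/\max\{1,\kappa|r\partial_r\Psi|\}$. We claim that along the flow over $O_1$,
$$\lambda\dot\Psi\ge\tfrac12\|\dot u\|-2\kappa|\dot r|/r. \tag{12}$$
Here $p>0$, so we may put $x=\kappa|\alpha|/p$. By (5), $\kappa|\dot r|/r=x\|\dot u\|$. By (9), $\dot\Psi\ge P(1-x)\|\dot u\|$. From $r\partial_r\Psi=Q-P\alpha/p$ and $\kappa|Q|\le P/4$ we get
$$P(x-\tfrac14)\le\kappa|r\partial_r\Psi|\le P(x+\tfrac14).$$
There are three cases.

- If $x\le\frac12$, then $\lambda P\ge1$, so $\lambda\dot\Psi\ge\frac12\|\dot u\|$.
- If $\frac12<x\le1$, then $\lambda\dot\Psi\ge0$.
- If $x>1$, then $\lambda P\le1/(x-\frac14)$, so $\lambda\dot\Psi\ge-\|\dot u\|$.

In each case $\lambda\dot\Psi\ge(\frac12-2x)\|\dot u\|$, which is (12).

**Step 5: a bounded potential on each cell.** Refine the decomposition so that it is compatible with $O_1$ and with $\{\lambda=1\}$. Let
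$$\mathcal D=\{c\in I,\ \rho_-(c)<r<\rho_+(c)\}$$
be an open cell in $O_1$, and put $\Lambda=e^{4\sqrt m}$. We construct a definable $C^1$ function $h$ on $\mathcal D$ with $|h|\le C$, and a function $E^*\ge0$ with $\int E^*\le C$, such that along the flow over $\mathcal D$,
$$\dot h\ge\tfrac12\|\dot u\|-2\Lambda\kappa\,\|\dot w\|/r-E^*(c)\,\dot c. \tag{13}$$

If $\lambda=1$ on $\mathcal D$, take $h=\Psi$ and $E^*=0$.

Otherwise $|r\partial_r\Psi|>1/\kappa>2$ on $\mathcal D$, and $\partial_r\Psi$ has a constant sign $e$. Since $|\Psi|\le2\sqrt m$, integrating in $r$ shows that $0<\rho_-<\rho_+\le\sqrt\Lambda\,\rho_-$. Split $I$ at boundedly many points so that $\kappa\circ\rho_-$ is $C^1$, and set
$$h(c,r)=e\,\frac{r/\rho_-(c)-1}{\kappa(\rho_-(c))}.$$
Then $\partial_rh=\tilde\lambda\,\partial_r\Psi$, where by (10)
$$\frac{\tilde\lambda}{\lambda}=\frac r{\rho_-}\cdot\frac{\kappa(r)}{\kappa(\rho_-)}\in[1,\Lambda].$$
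In particular $\tilde\lambda\le\Lambda$. The function $h$ vanishes at $r=\rho_-$ and $\Psi$ is monotone in $r$, so $|h|\le4\sqrt m\,\Lambda$.

Write $dh=\tilde\lambda\,d\Psi+E\,dc$, with $E=\partial_ch-\tilde\lambda\,\partial_c\Psi$. Along a definable curve in $\mathcal D$ parametrized by $c$, we have $|E|\le|h'|+\Lambda|\Psi'|$. By Lemma 4 with $g=(h,\Lambda\Psi)$, the envelope $E^*$ of $|E|$ has integral at most $C$. Now (13) follows from $\dot h=\tilde\lambda\dot\Psi+E\dot c$ and (12).

**Step 6: summing over visits to a cell.** The flow may enter $\mathcal D$ infinitely often. For $0<\epsilon<\frac12$ define inner boundaries
$$\rho_-^\epsilon=(1-\epsilon)\rho_-+\epsilon\rho_+,\qquad\rho_+^\epsilon=\epsilon\rho_-+(1-\epsilon)\rho_+ .$$
If $\rho_+\equiv\infty$, use $\rho_-+\epsilon$ and $\rho_-+1/\epsilon$ instead. By (3), the functions $h_\pm(c)=h(c,\rho^\epsilon_\pm(c))$ satisfy $\int|h_\pm'|\le C$, independently of $\epsilon$.

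Since $c(t)$ is monotone, $\{t:c(t)\in I\}$ is an interval. Fix a compact subinterval $T$. Let $r^\epsilon(t)$ be the point of $[\rho_-^\epsilon(c(t)),\rho_+^\epsilon(c(t))]$ nearest to $r(t)$, and put $H(t)=h(c(t),r^\epsilon(t))$. This function is absolutely continuous on $T$ and bounded by $C$.

Let $S\subseteq T$ be the set of times at which $r(t)$ lies strictly between the inner boundaries. Almost everywhere on $S$ we have $\dot H=\dot h$. Off $S$, the function $H$ agrees with $h_-(c(t))$ or $h_+(c(t))$, so $|\dot H|\le(|h_-'|+|h_+'|)(c)\,\dot c$ almost everywhere there. Integrating $\dot H$ over $T$ and using (6) gives $\int_S\dot h\,dt\le C$.

By (13), (11) and (6), it follows that $\int_S\|\dot u\|\,dt\le C$. Let $\epsilon\to0$ and let $T$ exhaust the interval. The total turning over $\mathcal D$ is then at most $C$.

**Step 7: cells that are not open.** Over a cell on which $c$ is constant, $\dot c=0$ almost everywhere, and so $\dot w=0$.

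Over a graph $r=\rho(c)$, we have $\dot r=\rho'(c)\dot c$ almost everywhere. By (5), this says
$$\alpha=(\rho'/\rho)(\alpha^2+p^2).$$
Let $X$ be the definable set of points over the graph that satisfy this identity and have $p>0$. Along a definable curve in $X$ parametrized by $c$, (4) gives
$$\frac{p^2}{\alpha^2+p^2}=\Big|1-\frac{\alpha\rho'}\rho\Big|\le p\,\|u'\|.$$
So Lemma 4 applies with $\pi=f$, $g=u$ and $\varphi=p/(\alpha^2+p^2)$. Along the flow, $\|\dot u\|=\varphi\,\dot c$ on $X$, and $\dot u=0$ where $p=0$. By (6), the turning over the graph is at most $C$.

**Conclusion.** There are at most $C$ cells. Each open cell that the flow visits lies in $O_1$ or in $\{\kappa\ge\frac12\}$. Steps 3, 6 and 7 therefore prove (ii).

A bounded trajectory has finite length by (i), so it converges. An unbounded one crosses each shell $\rho\le\|w\|\le2\rho$ only finitely often, again by (i). Thus $\|w(t)\|\to\infty$, and $\hat w(t)$ converges by (ii). ∎

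## B Proof of Lemma 2

Keep the notation $r,u$, and let $d(t)=\operatorname{dist}(u(t),\mathcal K)\le1$. Then $|\dot d|\le\|\dot u\|$. When $\dot w\ne0$, the line $\mathbb R\dot w$ lies in $\mathcal K$, and its distance from $u$ is $r\|\dot u\|/\|\dot w\|$. Hence, almost everywhere,
$$d\,|\dot r|/r\le d\,\|\dot w\|/r\le\|\dot u\|.$$

Let $\chi_k(r)$ equal $1$ on $[2^k,2^{k+1}]$, vanish outside $(2^{k-1},2^{k+2})$, and be linear in $\ln r$ in between. Then $\sum_k\chi_k\le3$ and $\sum_k|r\chi_k'|\le2/\ln2<3$.

The function $\chi_k(r)d$, extended by $0$ where $w=0$, is locally absolutely continuous. The $k$-th supremum in the lemma is at most its initial value plus its total variation. That variation is at most $\int(\chi_k+|r\chi_k'|)\|\dot u\|\,dt$. Summing over $k$ and applying Lemma 1(ii) gives $3+6C$. ∎

## C Proofs for Section 4

**Proof of Lemma 3.** Let $A$ be a symmetric linear map with $\mathcal R(e^{sA}w)=\mathcal R(w)$ for all $s$ and $w$. Then $\langle\nabla\mathcal R(w),Aw\rangle=0$ wherever $\mathcal R$ is differentiable. Taking limits and convex combinations gives $\langle\xi,Aw\rangle=0$ for all $\xi\in\partial\mathcal R(w)$. So $\langle w,Aw\rangle$ is constant along the flow.

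For symmetric $S$, the substitution
$$(W^{[j]},\widetilde W^{[j+1]})\mapsto(e^{sS}W^{[j]},\widetilde W^{[j+1]}e^{-sS})$$
preserves $\beta$. Its generator is symmetric, and the conserved quantity is $\operatorname{tr}S(W^{[j]}W^{[j]\top}-\widetilde W^{[j+1]\top}\widetilde W^{[j+1]})$. The same argument applies to $(Y,U)\mapsto(e^{sS}Y,Ue^{-sS})$. Since $S$ is arbitrary, item 1 follows. For item 2, scale $F$ by $e^s$ and then $F'$ by $e^{-s}$. ∎

**Proof of Theorem 1.** We use three facts.

- Passing to a submatrix does not increase $\mathcal E_q$.
- $\mathcal E_{q+q'}([A;B])\le\mathcal E_q(A)+\mathcal E_{q'}(B)$, by stacking best approximations.
- $\mathcal E_q(A)\le\mathcal E_q(B)+\|AA^\top-B^\top B\|_*$. Indeed, $\mathcal E_q(A)$ and $\mathcal E_q(B)$ are the minima of $\operatorname{tr}(\Pi AA^\top)$ and $\operatorname{tr}(\Pi B^\top B)$ over orthogonal projections $\Pi$ of corank at most $q$.

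Call a time-dependent matrix *$q$-bounded* if $\mathcal E_q\le C\Delta$ at all times, with $C$ depending only on the tail architecture. The row vector $W^{[J+1]}$ is $1$-bounded. Suppose that $W^{[j+1]}$ is $q$-bounded, and first let $j\neq K$.

- If layer $j+1$ is fully-connected, then $\widetilde W^{[j+1]}$ is $q$-bounded.
- If it is residual, then $U$ and $Z$ are $q$-bounded. So is $Y$, by Lemma 3 and the third fact. Hence $[Y;Z]$ is $2q$-bounded.
- If it is convolutional, then each $T_i$ is $q$-bounded. Their stack is $b_{j+1}q$-bounded and has $a_{j+1}$ columns, so it is $\min(a_{j+1},b_{j+1})q$-bounded.

When $j=K$, the same reasoning applies, and cutting and restacking costs a further factor $s_K$. In every case, Lemma 3 and the third fact pass the bound from $\widetilde W^{[j+1]}$ to $W^{[j]}$. By downward induction, $W^{[j]}$ is $d_j$-bounded. ∎

**Proof of Proposition 1.** *Item 1.* Take the row vector $e_1^\top$ and work backwards. After $i<N$ blocks have been set, suppose that the earliest layer set so far has $\widetilde W^\top\widetilde W=2^{-i}\Pi$, with $\Pi$ an orthogonal projection of rank $2^i$. Choose an orthogonal matrix $S$ such that $S^\top\Pi S$ and $\Pi$ have orthogonal ranges. In the preceding block put
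$$U=Z=2^{-(i+1)/2}\,\Pi,\qquad Y=2^{-(i+1)/2}\,\Pi S.$$
Then $UU^\top+ZZ^\top=2^{-i}\Pi$ and $YY^\top=U^\top U$. Moreover, $Y^\top Y+Z^\top Z$ is $2^{-(i+1)}$ times a projection of rank $2^{i+1}$. Finish with $W^{[1]}=2^{-N/2}I$, and scale all weights by a common factor.

*Item 2.* Let $W=W^{[1]}\in\mathbb R^{2\times2}$, $Y,Z\in\mathbb R^{1\times2}$ and $U\in\mathbb R$. Let $a\in\mathbb R$ be the last layer, so that $\beta^\top=a(UY+Z)W$. For an input $z(t)\in\mathbb R^2$ and $x=Wz$, the equation $\dot\omega=\nabla_\omega\langle\beta,z\rangle$ reads
$$\dot Z=ax^\top,\quad\dot Y=aUx^\top,\quad\dot U=aYx,\quad\dot a=(UY+Z)x,\quad\dot W=a(UY+Z)^\top z^\top .$$
The first four equations are solved by
$$Y=\tfrac12(1+t)e^{\sin t-1}(\cos t,\sin t),\qquad U=\|Y\|,\qquad Z=\int_0^t\frac{\dot Y}{U},$$
$$a=\sqrt{1+U^2+\|Z\|^2},\qquad x=\dot Z^\top/a .$$
Solve the last equation with $z=W^{-1}x$, starting from a matrix with $WW^\top=I+Y^\top Y+Z^\top Z$. This identity is conserved, so $W$ exists and is invertible for all $t\ge0$.

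Choose $b$ with $b'(t)=1-\langle\beta(\omega(t)),z'(t)\rangle$, and extend $z$ and $b$ smoothly to $\mathbb R$. Then $(\theta,\omega)=(t,\omega(t))$ is a gradient flow for
$$\Phi(\theta,\beta)=-\langle\beta,z(\theta)\rangle-b(\theta).$$
Finally,
$$\dot Z=\Big(\frac1{1+t}+\cos t\Big)(\cos t,\sin t)+(-\sin t,\cos t),$$
so $Z=(t/2,0)+O(1)$ and $\|w\|=O(t)$. At the times $t\in\frac\pi2+2\pi\mathbb N$ we have $Y=(0,(1+t)/2)$. Both singular values of $W$ are then $t/2+O(1)$. ∎

## D Proofs of Theorem 2 and Corollary 1

**Parts (a) and (b).** By Assumption 1, the risks indexed by datasets of size $n$ form a definable family, so Lemma 1 applies. Let
$$\mathcal K=\{w:\operatorname{rank}W^{[j]}\le q_j\text{ for all }j\in[J]\}.$$
The matrices $W^{[j]}$ involve disjoint parameters, so $\operatorname{dist}(\hat w,\mathcal K)=\delta(w)$.

We check that $\mathcal K$ contains every subgradient. For a $C^1$ map $G$ and a locally Lipschitz $\Phi$, one has $\partial(\Phi\circ G)(w)\subseteq DG(w)^\top\partial\Phi(G(w))$ (Clarke, 1983, Theorem 2.3.10). By (2), the $\omega$-component of any subgradient is therefore $\nabla_\omega\langle\beta(\omega),z\rangle$ for a single vector $z$. This is the gradient of the output of the tail on one input.

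On one input, $W^{[j]}$ enters the computation only through $q_j$ products $W^{[j]}\zeta_i$, where the vectors $\zeta_i$ do not depend on $W^{[j]}$. For a fully-connected layer with input $x$, the only such vector is $x$. For a residual block it is $[Yx;x]$. For a convolution the vectors are the $s_j$ patches. The gradient in $W^{[j]}$ is thus of the form $\sum_{i\le q_j}g_i\zeta_i^\top$, and has rank at most $q_j$.

Lemma 2 now gives (a). The dichotomy in (b) comes from Lemma 1. The terms of the series in (a) tend to $0$ as $k\to\infty$, so $\delta(\bar w)=0$.

**Part (c).** Apply Lemma 3 to each cut $F_l$ and the cut $W^{[j]}$. This gives a $D\ge0$, fixed at initialization, with
$$\|w\|^2\le\sum_{l=1}^L\|w_{F_l}\|^2\le L\|W^{[j]}\|_F^2+D\qquad\text{for all }j\in[J]. \tag{14}$$
By (a), the defect exceeds $\sqrt{\varepsilon/L}$ on at most $C\sqrt{L/\varepsilon}$ dyadic scales. On every other scale,
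$$\|W^{[j]}\|_F^2-q_j\|W^{[j]}\|_2^2\le\mathcal E_{q_j}(W^{[j]})\le\frac\varepsilon L\|w\|^2\le\varepsilon\|W^{[j]}\|_F^2+D.$$
Rearranging, and absorbing $\sqrt L$ into $C$, proves (c).

**Part (d).** By (b), $\hat w(t)\to\bar w$. In this part, all matrices are evaluated at $\bar w$. By (14), $\|W^{[j]}\|_F^2\ge1/L$. So each normalized layer converges, and its limit has rank between $1$ and $q_j$.

Dividing the invariants of Lemma 3 by $\|w(t)\|^2$ and passing to the limit gives
$$W^{[j]}W^{[j]\top}=\widetilde W^{[j+1]\top}\widetilde W^{[j+1]}.$$
For $j>K$, the left side is a positive multiple of $u_ju_j^\top$. Hence $\widetilde W^{[j+1]}$ has rank one, with right singular vector $u_j$.

For $j<K$, the same identity gives
$$\operatorname{rank}W^{[j]}=\operatorname{rank}\widetilde W^{[j+1]}\le\min(a_{j+1},b_{j+1})\operatorname{rank}W^{[j+1]}.$$
Together with $\operatorname{rank}W^{[K]}\le s_K$, this yields $\operatorname{rank}W^{[j]}\le V(j)$. ∎

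**Proof of Corollary 1.** Assumptions 1 and 2 hold, so it suffices to show that $w$ is unbounded. Write $\gamma_i=y_i\nu(x_i;w)$. For $t\ge t_0$ we have $\ell(\gamma_i)\le n\mathcal R(w(t_0))<\ell(0)$, so every $\gamma_i$ stays above a positive constant.

The last layer is a cut and $\ell'$ is continuous. Differentiating along its scaling and passing to subgradients, as in the proof of Lemma 3, gives
$$\frac d{dt}\|W^{[J+1]}\|_F^2=-\frac2n\sum_i\ell'(\gamma_i)\,\gamma_i\qquad\text{for almost every }t.$$
If $w$ were bounded, the $\gamma_i$ would stay in a compact subset of $(0,\infty)$. The right side would then be bounded below by a positive constant, which contradicts boundedness. ∎
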